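# A Short Convergence Proof for Normalization-Free ResNets, with a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ling, Lin and Lin state that gradient descent (GD) trains a wide normalization-free ResNet (N-F ResNet) at a linear rate, set by the least eigenvalue $\lambda_0$ of a recursively defined Gram matrix. We show that this theorem is false as stated, so it has no proof at full strength. We then give a short proof of a corrected theorem. For networks that are deep enough, it yields the original statement with its width, step size and rate unchanged. At every depth, it yields linear convergence for large width and small steps, at a rate set by the first layer. The proof rests on one observation: the centered first-layer features are nearly orthogonal to every residual branch, whatever values the residual weights take.**

## I. Introduction

Residual networks can be trained without normalization when each branch carries a trainable scalar. Zhang et al. [1] model such a network, of depth $H\ge2$ and width $m\ge3$, by

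$$
\begin{aligned}
x^{(1)}&=\sqrt{c_\sigma/m}\;\sigma(\mathbf W^{(1)}x),\\
x^{(h)}&=x^{(h-1)}+\frac{\alpha_h}{H\sqrt m}\,\sigma(\mathbf W^{(h)}x^{(h-1)}),\quad 2\le h\le H,\\
f(x,\theta)&=a^\top x^{(H)},
\end{aligned}\tag{1}
$$

where $c_\sigma^{-1}=\mathbb E_{g\sim\mathcal N(0,1)}\sigma(g)^2$. Their main theorem, restated below as Statement A, asserts that GD on all parameters converges linearly.

Their argument tracks the Gram matrix of the gradients with respect to $\mathbf W^{(H)}$. That matrix carries a factor $\alpha_H^2$, and large width does not keep $\alpha_H$ away from zero. We work instead with the signal carried by the skip connections.

This paper makes three contributions.

- We prove linear convergence at every depth from two short lemmas, with no kernel recursion (Theorem 1(a)).
- With a third lemma, we prove Statement A under one added hypothesis, a lower bound on $H$ that does not involve $m$ (Corollary 1). In this range we also obtain a larger step size and a faster rate.
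- We show that Statement A needs an added hypothesis. It fails for a sigmoid network with $H=2$ and six inputs, however large the width and however small the step (Theorem 2).

## II. Related Work

### A. N-F ResNets

Trainable branch multipliers appear in Fixup [2], SkipInit [3] and ReZero [4]. We know of no convergence analysis of (1) with trainable $\alpha$ other than [1]. Its proof is in a separately hosted appendix that we have not seen, so our comments on it rely on the outline and lemmas in its main text.

### B. Theoretical analysis of neural networks

Du et al. [5] treat (1) with a fixed multiplier, and [1] follows their method. Li, Luo and Yip [6] also treat a fixed multiplier and use the Gram matrix of the output layer. Marion et al. [7] prove convergence of gradient flow for another ResNet and, like us, assume a lower bound on the depth.

We borrow several ideas.

- Convergence from a local Polyak–Łojasiewicz (PL) inequality and a path-length bound is taken from Oymak and Soltanolkotabi [8]; see also [9].
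- Deriving that inequality from the output layer alone follows Nguyen's short proof for ReLU networks [10].
- Deducing near-linearity from the small coordinates of backpropagated vectors follows Liu, Zhu and Belkin [11]. They also observe that a narrow bottleneck lets the tangent kernel move.
- The Hermite argument for Proposition 1 is standard; see [12].
- At infinite width and fixed $\alpha$, each residual layer only increases the centered kernel. As we recall, this fact underlies the positivity proofs in [5], [6]. Lemma 2 is a finite-width counterpart that is uniform in $\alpha$.

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_4$ for the $\ell_4$ norm. The parameters are $\theta=(w,\alpha)$, where the vector $w$ lists all entries of $\mathbf W^{(1)},\dots,\mathbf W^{(H)},a$, and $\alpha=(\alpha_2,\dots,\alpha_H)$. The pre-activations are $z^{(h)}=\mathbf W^{(h)}x^{(h-1)}$, with $x^{(0)}=x$. Constants depend only on $\sigma$ and a bound on the labels, and $C$ may change from line to line.

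*Assumption 1:* The initial weights are independent, with $\mathbf W^{(h)}_{ij}\sim\mathcal N(0,1)$ and $a_i\sim\mathcal N(0,1)$. Also $\alpha_h(0)=1$.

*Assumption 2:* The activation $\sigma$ is analytic and not a polynomial, and $|\sigma(0)|,|\sigma'|,|\sigma''|\le L$ for some $L\ge1$.

*Remark 1:* In [1] the variances are written as $1/m$, and that factor is then extracted. Assumption 1 is the resulting normalization. It agrees with [5] and is the one described by the kernel below. Remark 2 treats the reading in which $a$ keeps variance $1/m$.

### B. Problem Setup

The data are unit vectors $x_1,\dots,x_n$ with labels $y_i=O(1)$. Put $u_i=f(x_i,\theta)$, $r=u-y$ and $\mathcal L=\frac12\|r\|^2$. GD is the iteration $\theta(k+1)=\theta(k)-\eta\nabla\mathcal L(\theta(k))$.

The kernel of [1] starts from $\mathbf K^{(0)}_{ij}=\langle x_i,x_j\rangle$. At level $h$, let $g\sim\mathcal N(0,\mathbf K^{(h-1)})$. For $2\le h<H$, set

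$$
\begin{aligned}
\mathbf K^{(1)}_{ij}&=c_\sigma\mathbb E[\sigma(g_i)\sigma(g_j)],\qquad \beta_1=\sqrt{c_\sigma}\,\mathbb E\sigma(g_1),\\
\mathbf K^{(h)}_{ij}&=\mathbf K^{(h-1)}_{ij}+\mathbb E\Big[\frac{\beta_{h-1}(\sigma(g_i)+\sigma(g_j))}{H}+\frac{\sigma(g_i)\sigma(g_j)}{H^2}\Big],\qquad \beta_h=\beta_{h-1}+\frac{\mathbb E\sigma(g_1)}H,\\
\mathbf K^{(H)}_{ij}&=H^{-2}\,\mathbf K^{(H-1)}_{ij}\,\mathbb E[\sigma'(g_i)\sigma'(g_j)],\qquad \lambda_0=\lambda_{\min}(\mathbf K^{(H)}).
\end{aligned}
$$

**Statement A** ([1, Theorem 1]). *Suppose that*

$$
m=\Omega\Big(\max\Big\{\frac{n^4}{\lambda_0^4H^6},\frac{n^2}{\lambda_0^2H^2},\frac n\delta,\frac{n^2\log(Hn/\delta)}{\lambda_0^2}\Big\}\Big),\qquad \eta=O\Big(\frac{\lambda_0H^2}{n^2}\Big).
$$

*Then, with probability at least $1-\delta$,*

$$
\|y-u(k)\|^2\le(1-\eta\lambda_0/2)^k\,\|y-u(0)\|^2\quad\text{for all }k.\tag{2}
$$

## IV. Main Results

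### A. Global convergence of N-F ResNets

*1) Proof sketch:* Let $\mathbf X$ have columns $x_i^{(H)}$. Since $\nabla_a\mathcal L=\mathbf Xr$, a lower bound on the singular values of $\mathbf X$ gives a PL inequality.

Center each initial first-layer feature so that its coordinates sum to zero, and collect the results in a matrix $\mathbf Z$. Given the earlier layers, a residual branch has i.i.d. coordinates, so it is nearly orthogonal to the columns of $\mathbf Z$. Hence $\mathbf Z^\top\mathbf X\approx\mathbf Z^\top\mathbf Z$ for every $\alpha$ within reach of GD. The right side is an ordinary sample covariance matrix.

*2) Detailed results:* Complete proofs are in the Appendix.

**Definition 1.** For $g\sim\mathcal N(0,\mathbf K^{(0)})$ and $\delta\in(0,1)$, let

$$
\mathbf\Sigma=c_\sigma\operatorname{Cov}(\sigma(g)),\qquad \mu=\lambda_{\min}(\mathbf\Sigma),\qquad \rho=\frac{n\log(3n/\delta)}{\mu},\qquad \Gamma=\Big(1+\sqrt{\rho/H^3}\Big)^H.
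$$

Here $\mu\le1$ does not depend on $H$, and $\rho\ge1$. The factor $\Gamma$ grows polynomially in $\rho$ at fixed depth, and $\Gamma\le e$ when $H\ge\rho$. In this subsection we assume $\mu>0$. This follows from the same condition that [1] uses to obtain $\lambda_0>0$.

**Proposition 1.** *Let $g$ be a centered Gaussian vector with unit variances and pairwise correlations in $(-1,1)$. If $\phi$ is Lipschitz and not a polynomial, then $\operatorname{Cov}(\phi(g))$ is positive definite. In particular, $\mu>0$ if no two inputs are parallel.*

We work in the region

$$
\mathcal B=\{\theta:\|w-w(0)\|\le R,\ \|\alpha-\alpha(0)\|\le R\},\qquad R=C_0\sqrt\rho,
$$

and under the width condition

$$
m/\log m\ge C_1\Gamma^{C_1}\rho^2H.\tag{3}
$$

The large constants $C_0,C_1,C_2$ are chosen in this order. Generic constants $C$ do not depend on $C_1$ or $C_2$, and $\Lambda$ denotes any quantity of the form $C\Gamma^C$. A tilde marks quantities evaluated at a second point $\tilde\theta$, and

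$$
\Delta=\|w-\tilde w\|/\sqrt m+\|\alpha-\tilde\alpha\|/\sqrt H.
$$

**Lemma 1 (Stability of the features).** *Assume (3). With probability at least $1-\delta/3$, we have $\|r(0)\|\le R\sqrt\mu/8$ and, for all $\theta,\tilde\theta\in\mathcal B$, all inputs and all layers,*

$$
\|x^{(h)}\|\le\Lambda,\qquad \|x^{(h)}-\tilde x^{(h)}\|\le\Lambda\Delta,\qquad \|z^{(h)}-\tilde z^{(h)}\|\le\Lambda\sqrt m\,\Delta.
$$

**Lemma 2 (PL inequality, uniformly in $\alpha$).** *Assume (3). Outside a further event of probability at most $\delta/3$, we have $\|\nabla\mathcal L\|^2\ge\frac34\mu\|r\|^2$ throughout $\mathcal B$.*

These two lemmas suffice for convergence. The next one is needed only to make the step size independent of the width.

**Lemma 3 (Deep networks are nearly linear).** *Let $H\ge C_2\rho^3$ and $m\ge H^4$. Then (3) holds. Outside a further event of probability at most $\delta/3$, the Jacobian $\mathbf J=\partial u/\partial\theta$ satisfies, for all $\theta,\tilde\theta\in\mathcal B$,*

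$$
\|\mathbf J\|\le C\sqrt n,\qquad \|\tilde u-u-\mathbf J(\tilde\theta-\theta)\|\le\tfrac14\sqrt\mu\,\|\tilde\theta-\theta\|.
$$

**Theorem 1 (Convergence of the loss).** *Suppose that one of the following holds.*

*(a) The width satisfies (3), and $\eta\le\eta_0$ for a nonrandom threshold $\eta_0=\eta_0(m,H,n,\rho)>0$.*

*(b) $H\ge C_2\rho^3$, $m\ge H^4$ and $\eta\le1/(C_2n)$.*

*Then, with probability at least $1-\delta$,*

$$
\|y-u(k)\|^2\le(1-\eta\mu/2)^k\,\|y-u(0)\|^2\quad\text{for all }k.
$$

**Corollary 1.** *If $H\ge C_2\rho^3$, Statement A holds as written. If only $H\ge C_2\rho$, it holds with the same width and rate for all $\eta\le\eta_0$.*

The proof of Theorem 1 applies unchanged to any nonrandom initial values $|\alpha_h(0)|\le1$, including the zero initialization of ReZero. It also allows any common variance at most $1$ for the $a_i$.

### B. Failure of the unrestricted statement

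**Theorem 2 (Counterexample).** *Let $\sigma(z)=1/(1+e^{-z})$ and $H=2$, with inputs $\pm e_1,\pm e_2,\pm e_3\in\mathbb R^3$. Then $\lambda_0>0$. There are labels $|y_i|\le1$ and absolute constants $\delta_*,\eta_*,m_*>0$ such that, for all $m\ge m_*$ and $0<\eta\le\eta_*$, inequality (2) fails with probability greater than $\delta_*$. For each such $m$ and $\eta$, the same is true of all sufficiently close unit inputs, including pairwise non-parallel ones.*

Taking $\delta=\delta_*$ refutes Statement A, whatever its hidden constants. In this example the initial output of the residual branch is large, and GD responds by shrinking $\alpha_2$. The branch is then too weak to fit the labels at the claimed rate. Such initializations are rare, but their probability does not vanish as $m$ grows.

*Remark 2:* Statement A also fails if $a_i\sim\mathcal N(0,1/m)$, with variance $1$ or $1/m$ for the matrices. Take $n=1$, $H=2$, $y=1$ and $\sigma(z)=\sin20z$, so that $\lambda_0\ge50$ and $c_\sigma<2.01$. With probability tending to one, $0<|r(0)|\le2$ and, within distance $1$ of $\theta(0)$,

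$$
\|\nabla_au\|\le\sqrt{c_\sigma}+1,\qquad |\partial_\alpha u|\le\|a\|/2\le1.1,\qquad \|\nabla_{\mathbf W^{(h)}}u\|_F=O(m^{-1/2}).
$$

Thus $\|\nabla u\|^2\le8$ there. For $\eta\le1/8$ this gives $r(1)^2\ge(1-16\eta)r(0)^2$, whereas (2) requires a factor of at most $1-25\eta$.

### C. Comparison with the earlier argument

The route of [1], [5] first proves that a gradient Gram matrix concentrates around $\mathbf K^{(H)}$, by propagating sampling errors through the nonlinear recursion. It then proves that this matrix stays nearly constant during training.

Here the single identity (5) replaces both steps. The recursion is used only for the crude bound $\lambda_0\le C/H^2$, which converts Theorem 1 into Corollary 1. Our longest proof, that of Lemma 3, serves to obtain a step size independent of $m$. By comparison, Lemma 3 of [1] assumes $\eta\le cH^2/m$.

## V. Conclusions

Skip connections preserve the conditioning of the centered first-layer features, and this gives linear convergence of N-F ResNets with trainable residual weights. The theorem of [1] is false in general and true once $H\ge C_2\rho^3$. We do not claim that this threshold is sharp. Our positive results do not cover data with $\mu=0$, and they do not give the original quantitative bounds at all smaller depths.

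## Appendix: Proofs

We use three standard facts [13].

- **(F1) Gaussian concentration.** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\kappa t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$.
- **(F2) Bernstein's inequality.** For $t\le\sqrt m$, the average of $m$ i.i.d. variables of sub-exponential norm at most $\kappa$ lies within $C\kappa t/\sqrt m$ of its mean, except with probability $2e^{-t^2/2}$.
- **(F3) Sudakov–Fernique.** If centered Gaussian processes on a finite set satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\max U\le\mathbb E\max V$.

Under (3) we have $1\le R\le\sqrt m$. Fix an $m^{-1/2}$-net $\mathcal G$ of the ball $\|\alpha-\alpha(0)\|\le R$ with $|\mathcal G|\le(3m)^H$. Call $(w(0),\alpha)$ a *grid point* if $\alpha\in\mathcal G$. Every $\theta\in\mathcal B$ has a *neighboring* grid point, for which $\Delta\le2R/\sqrt m$.

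For the union bounds, choose $\tau^2=C(H\log m+\log(3n/\delta))$ so that

$$
n^2H^2|\mathcal G|^2e^{-\tau^2/2}\le\delta/100.
$$

### A. Proof of Proposition 1

Let $\mathbf M$ be the covariance of $g$, and let $c_j$ be the normalized Hermite coefficients of $\phi$. Then $\operatorname{Cov}(\phi(g))=\sum_{j\ge1}c_j^2\mathbf M^{\circ j}$. The entrywise powers $\mathbf M^{\circ j}$ are positive semidefinite and tend to $\mathbf I$. Infinitely many $c_j$ are nonzero, so some term is positive definite. ∎

### B. Proof of Lemma 1

By (F1), except with probability $(H+n)e^{-m/2}\le\delta/6$, the following norms are at most $3\sqrt m$ at initialization. Hence, throughout $\mathcal B$,

$$
\|\mathbf W^{(1)}x_i\|,\quad \|\mathbf W^{(h)}\|\ (h\ge2),\quad \|a\|\ \le\ 4\sqrt m.\tag{4}
$$

Put $\epsilon_h=4L|\alpha_h|/H$. Since $\sum_h|\alpha_h|\le H+R\sqrt H$, the AM–GM and Bernoulli inequalities give

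$$
\sum_h\epsilon_h\le\prod_h(1+\epsilon_h)\le\Big(1+\frac{4L}H+\frac{4LR}{H^{3/2}}\Big)^H\le e^{4L}\Gamma^{4LC_0}.
$$

The first layer has $\|x^{(1)}\|\le C$ and $\|x^{(1)}-\tilde x^{(1)}\|\le C\Delta$. From $\|\sigma(z)\|\le L(\sqrt m+\|z\|)$ we get

$$
1+\|x^{(h)}\|\le(1+\epsilon_h)(1+\|x^{(h-1)}\|),
$$

so $\|x^{(h)}\|\le\Lambda$. Subtracting the recursions at the two points gives

$$
\|x^{(h)}-\tilde x^{(h)}\|\le(1+\epsilon_h)\|x^{(h-1)}-\tilde x^{(h-1)}\|+\Lambda\Big(\epsilon_h\frac{\|w-\tilde w\|}{\sqrt m}+\frac{|\alpha_h-\tilde\alpha_h|}H\Big).
$$

Iterating proves the second bound. The third follows from it and (4).

The same computation with $R=0$ bounds $\|x_i^{(H)}(0)\|$ independently of $C_0$. Given the matrices, $u_i(0)$ is therefore a centered Gaussian of bounded variance. Except with probability $\delta/6$, we obtain $\|r(0)\|\le C\sqrt{n\log(3n/\delta)}=C\sqrt{\mu\rho}$, with $C$ independent of $C_0$. Take $C_0\ge8C$. ∎

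### C. Proof of Lemma 2

Let $\bar x_i$ be the projection of $x_i^{(1)}(0)$ orthogonal to the all-ones vector $\mathbf 1$, and let $\mathbf Z=[\bar x_1,\dots,\bar x_n]$. At a grid point,

$$
(\mathbf Z^\top\mathbf X)_{ij}=(\mathbf Z^\top\mathbf Z)_{ij}+\sum_{h=2}^H\frac{\alpha_h}{H\sqrt m}\big\langle\bar x_i,\sigma(\mathbf W^{(h)}x_j^{(h-1)})\big\rangle.\tag{5}
$$

Condition on the layers before $h$. The $h$-th inner product has mean zero, because $\bar x_i\perp\mathbf 1$ and the other vector has identically distributed coordinates. It is $L\|\bar x_i\|\|x_j^{(h-1)}\|$-Lipschitz in $\mathbf W^{(h)}$. By (F1), its absolute value is at most $\tau$ times this constant, except with probability $2e^{-\tau^2/2}$.

The matrix $\mathbf Z^\top\mathbf Z$ is the sample covariance of $m$ independent copies of $\sqrt{c_\sigma}\,\sigma(g)$, whose coordinates are sub-Gaussian. Apply (F2) to the first and second moments. Each entry then lies within $C\tau/\sqrt m$ of $\mathbf\Sigma_{ij}$, except with probability $6e^{-\tau^2/2}$.

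A union bound, Lemma 1 and (3) now give, at all grid points,

$$
\|\mathbf Z^\top\mathbf Z-\mathbf\Sigma\|,\ \|\mathbf Z^\top\mathbf X-\mathbf\Sigma\|\le\Lambda n\tau/\sqrt m\le\mu/100.
$$

Hence every unit vector $v$ satisfies

$$
\|\mathbf Xv\|\ge\frac{\langle\mathbf Zv,\mathbf Xv\rangle}{\|\mathbf Zv\|}\ge\frac{0.99\,v^\top\mathbf\Sigma v}{\sqrt{1.01\,v^\top\mathbf\Sigma v}}\ge0.98\sqrt\mu.
$$

Passing from a neighboring grid point to any $\theta\in\mathcal B$ changes $\mathbf X$ by at most $\Lambda R\sqrt{n/m}\le0.1\sqrt\mu$. Therefore $\|\nabla\mathcal L\|^2\ge\|\mathbf Xr\|^2\ge\frac34\mu\|r\|^2$. ∎

### D. Proof of Lemma 3

Here $\Gamma\le e$, so $\Lambda\le C$. For large $C_2$, the hypotheses imply (3), $\tau\le m^{1/4}$ and $R^2\le H^{1/3}$.

Fix an input and an index $h\ge2$. Define

$$
\mathbf D_l=\operatorname{diag}\sigma'(z^{(l)}),\qquad \mathbf A_l=\frac{\alpha_l}{H\sqrt m}\mathbf D_l\mathbf W^{(l)},\qquad \mathbf P_{l,j}=(\mathbf I+\mathbf A_l)\cdots(\mathbf I+\mathbf A_{j+1}),
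$$

$$
b_l=\mathbf P_{H,l}^\top a,\qquad t_l=\mathbf P_{l,h}\,\sigma(z^{(h)})/\sqrt m\ \ (l\ge h),\qquad s_l=\mathbf W^{(l)}t_{l-1}\ \ (l>h),
$$

with $\mathbf P_{l,l}=\mathbf I$. On $\mathcal B$ we have $\|\mathbf P_{l,j}\|,\|t_l\|\le C$ and $\|b_l\|\le C\sqrt m$. The chain rule gives

$$
\partial_{\alpha_h}u_i=\frac{a^\top t_H}H,\qquad \nabla_au_i=x^{(H)},\qquad \nabla_{\mathbf W^{(l)}}u_i=\frac{\gamma_l}{\sqrt m}\mathbf D_lb_l\,x^{(l-1)\top},\tag{6}
$$

where $\gamma_1=\sqrt{c_\sigma}$ and $\gamma_l=\alpha_l/H$ for $l\ge2$. Note that $\sum_l|\gamma_l|\le C$.

For two points of $\mathcal B$,

$$
\mathbf A_l-\tilde{\mathbf A}_l=\frac{\tilde\gamma_l}{\sqrt m}(\mathbf D_l-\tilde{\mathbf D}_l)\tilde{\mathbf W}^{(l)}+\mathbf E_l,\qquad \sum_l\|\mathbf E_l\|\le C\Delta.
$$

The diagonal of $\mathbf D_l-\tilde{\mathbf D}_l$ is bounded entrywise by $L|z^{(l)}-\tilde z^{(l)}|$. Insert this into the two telescoping identities

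$$
\mathbf P_{H,j}-\tilde{\mathbf P}_{H,j}=\sum_{l>j}\tilde{\mathbf P}_{H,l}(\mathbf A_l-\tilde{\mathbf A}_l)\mathbf P_{l-1,j}=\sum_{l>j}\mathbf P_{H,l}(\mathbf A_l-\tilde{\mathbf A}_l)\tilde{\mathbf P}_{l-1,j}.
$$

Using Lemma 1 and $\|\cdot\|_\infty\le\|\cdot\|_4$, they give respectively

$$
\|b_j-\tilde b_j\|\le C\sqrt m\,\Delta\,\big(1+\max_l\|\tilde b_l\|_4\big),\tag{7}
$$

$$
t_H-\tilde t_H=\sum_{l>h}\frac{\tilde\gamma_l}{\sqrt m}\mathbf P_{H,l}(\mathbf D_l-\tilde{\mathbf D}_l)\tilde s_l+\zeta,\qquad \|\zeta\|\le C\Delta.\tag{8}
$$

*Step 1: $\ell_4$ bounds.* Consider a centered Gaussian vector in $\mathbb R^m$ with covariance at most $\kappa^2\mathbf I$. By (F1), its $\ell_4$ norm is at most $\kappa((3m)^{1/4}+\tau)\le3\kappa m^{1/4}$, except with probability $e^{-\tau^2/2}$.

At grid points this applies to $b_l$, given all the matrices. It also applies to $s_l$ and to $z^{(l)}-\tilde z^{(l)}=\mathbf W^{(l)}(x^{(l-1)}-\tilde x^{(l-1)})$, given the layers before $l$. So, except with probability $\delta/6$, all inputs, indices and pairs of grid points satisfy

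$$
\|b_l\|_4,\ \|s_l\|_4\le Cm^{1/4},\qquad \|z^{(l)}-\tilde z^{(l)}\|_4\le Cm^{1/4}\Delta.\tag{9}
$$

Applying (7) with a neighboring grid point gives

$$
\|b_l\|_4\le CRm^{1/4}\quad\text{throughout }\mathcal B.\tag{10}
$$

*Step 2: the derivative in $\alpha$ is small.* For two grid points, (8), (9) and Hölder's inequality give $\|t_H-\tilde t_H\|\le C\|\alpha-\tilde\alpha\|/\sqrt H$. The events used for this bound involve only the matrices, so we may condition on the matrices while $a(0)$ remains Gaussian.

Use (F3) to compare $a(0)^\top t_H$ with $Cg^\top(\alpha-\alpha(0))/\sqrt H$, where $g\sim\mathcal N(0,\mathbf I_{H-1})$. This gives $\mathbb E\max_{\mathcal G}a(0)^\top t_H\le CR$. The maximum is $C$-Lipschitz in $a(0)$. By (F1) and symmetry,

$$
\max_{\mathcal G}|a(0)^\top t_H|\le CH^{1/3}
$$

for all inputs and all $h$, except with probability $2nHe^{-H^{2/3}/2}\le\delta/6$.

Now take $\theta\in\mathcal B$ with neighboring grid point $\tilde\theta$. By (8)–(10) and Hölder's inequality,

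$$
|a^\top t_H-a(0)^\top\tilde t_H|\le CR+\frac C{\sqrt m}\max_{l>h}\|b_l\|_4\,\|z^{(l)}-\tilde z^{(l)}\|\,\|\tilde s_l\|_4\le CR^2\le CH^{1/3}.
$$

Thus $|\partial_{\alpha_h}u_i|\le CH^{-2/3}$ on $\mathcal B$. The $\alpha$-block of the Jacobian therefore satisfies $\|\mathbf J_\alpha\|\le C\sqrt n\,H^{-1/6}\le\sqrt\mu/16$.

*Step 3: the derivative in $w$ is nearly constant.* By (6), $\|\mathbf J_w\|\le C\sqrt n$. For two points of $\mathcal B$ with the same $\alpha$, (6), (7) and (10) give

$$
\|\mathbf J_w-\tilde{\mathbf J}_w\|\le C\sqrt n\,Rm^{1/4}\Delta\le C\sqrt n\,R^2m^{-1/4}\le\sqrt\mu/8.
$$

Move from $\theta$ to $\tilde\theta$ by changing first $w$ and then $\alpha$. The linearization error is at most $(\frac18+\frac2{16})\sqrt\mu\,\|\tilde\theta-\theta\|$. ∎

### E. Proof of Theorem 1

Suppose $\|\theta-\theta(0)\|\le R/2$ and $0<\|r\|\le\|r(0)\|$. We claim that the next iterate $\theta^+$ satisfies

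$$
\mathcal L(\theta^+)\le\mathcal L(\theta)-\tfrac\eta3\|\nabla\mathcal L\|^2.\tag{11}
$$

In case (a), (4) and Assumption 2 bound the first two derivatives of $\mathcal L$ on $\mathcal B$ by a nonrandom number $M\ge1$. With $\eta_0=1/(2M)$, the step stays in $\mathcal B$, and Taylor's formula gives (11).

In case (b), the step has length at most $C\eta\sqrt n\,R\le R/2$, so it stays in $\mathcal B$. Lemma 3 gives

$$
\mathcal L(\theta^+)-\mathcal L(\theta)\le-\eta\|\nabla\mathcal L\|^2+\tfrac14\eta\sqrt\mu\,\|r\|\|\nabla\mathcal L\|+Cn\eta^2\|\nabla\mathcal L\|^2.
$$

Each of the last two terms is at most $\frac\eta3\|\nabla\mathcal L\|^2$, by Lemma 2 and the bound on $\eta$ respectively. This proves (11).

Combining (11) with Lemma 2 gives $\|r^+\|^2\le(1-\eta\mu/2)\|r\|^2$. It also gives

$$
\|r\|-\|r^+\|\ge\frac{\|r\|^2-\|r^+\|^2}{2\|r\|}\ge\frac{\eta\|\nabla\mathcal L\|^2}{3\|r\|}\ge\frac{\sqrt\mu}4\|\theta^+-\theta\|.
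$$

Summing over the steps taken so far bounds the path length by $4\|r(0)\|/\sqrt\mu\le R/2$. The supposition therefore persists by induction, unless $r=0$, in which case GD has stopped at zero loss. ∎

### F. Proof of Corollary 1

Let $\kappa_h=\max\{(\mathbf K^{(h)}_{11})^{1/2},|\beta_h|\}$, so that $\kappa_1=1$. The recursion and $|\sigma(z)|\le L(1+|z|)$ give $1+\kappa_h\le(1+L/H)(1+\kappa_{h-1})$ for $2\le h<H$. Hence

$$
\lambda_0\le\mathbf K^{(H)}_{11}\le4L^2e^{2L}/H^2.
$$

With suitable hidden constants, the hypotheses of Statement A therefore imply $m\ge H^4$ and $\eta\le1/(C_2n)$. If $H\ge C_2\rho$, they also imply (3), and $\lambda_0\le1/\rho\le\mu$. The two assertions now follow from parts (b) and (a) of Theorem 1. ∎

### G. Proof of Theorem 2

Write $\alpha=\alpha_2$ and $u=p+\alpha q$, where

$$
p_i=a^\top x_i^{(1)},\qquad q_i=\frac{a^\top\sigma(\mathbf W^{(2)}x_i^{(1)})}{2\sqrt m}.
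$$

List the inputs in antipodal pairs. Since $\sigma(z)+\sigma(-z)=1$, every $w$ satisfies

$$
p_1+p_2=p_3+p_4=p_5+p_6=\sqrt{c_\sigma/m}\;a^\top\mathbf 1.
$$

So $p$ is always orthogonal to the plane $\{(c_1,c_1,c_2,c_2,c_3,c_3):c_1+c_2+c_3=0\}$. Let $y,v$ be an orthonormal basis of this plane, and take $y$ as the label vector.

By strict Cauchy–Schwarz, $\mathbf K^{(1)}$ has unit diagonal and off-diagonal entries in $(0,1)$. Let $g\sim\mathcal N(0,\mathbf K^{(1)})$. Proposition 1 shows that $\operatorname{Cov}(\sigma(g))$ and $\mathbf M=\mathbb E[\sigma'(g)\sigma'(g)^\top]$ are positive definite. The Schur product theorem then gives $\lambda_0\ge\lambda_{\min}(\mathbf M)/4>0$.

*Step 1: the initial event.* We have $q=\frac{p_1+p_2}{4\sqrt{c_\sigma}}\mathbf 1+\frac12\xi$, where

$$
\xi_i=a^\top\big(\sigma(\mathbf W^{(2)}x_i^{(1)})-\tfrac12\mathbf 1\big)/\sqrt m.
$$

Given the initial matrices, $(p,\xi)$ is a centered Gaussian vector. The function $\sigma-\frac12$ is odd and bounded. By the law of large numbers, applied layer by layer, the conditional covariance tends in probability to the block diagonal matrix with blocks $\mathbf K^{(1)}$ and $\operatorname{Cov}(\sigma(g))$.

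In the limit law, $\xi$ is thus independent of $p$ and has full support. For any fixed $Q$, the event

$$
\|p(0)\|<1,\qquad \|q(0)-Qv\|<1\tag{12}
$$

therefore has probability bounded away from zero for large $m$. This remains true after intersecting it with the initial norm bounds used for (4). We work on that intersection.

*Step 2: the initial motion is bounded independently of $Q$.* The computation in Lemma 1 shows that $p$ and $q$ are $C$-Lipschitz on $\|w-w(0)\|\le\sqrt m$. Within this ball, a GD step with $|\alpha|\le2$ thus moves each of $w,p,q$ by at most $B\eta\|r\|$, for an absolute constant $B\ge1$.

Let $Q\ge16$, $m\ge Q^2$ and $\eta\le1/(4Q^2)$. Put $S_k=B\eta\sum_{j<k}\|r(j)\|$. We claim that, as long as $S_k\le Q/8$, the vectors $w(k),p(k),q(k)$ lie within $S_k$ of their initial values, and

$$
\|q(k)-Qv\|\le\frac Q2,\qquad |\alpha(k)|\le\Big(1-\frac{\eta Q^2}4\Big)^k+\frac{2(2+S_k)}Q\le2.\tag{13}
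$$

This follows by induction. The displacement bounds follow from the choice of $B$, and with (12) they give the bound on $q$. For $\alpha$, the update $\alpha^+=\alpha-\eta q^\top(p+\alpha q-y)$ gives

$$
|\alpha^+|\le(1-\kappa)|\alpha|+\kappa\frac{\|p-y\|}{\|q\|},\qquad \kappa=\eta\|q\|^2\in[\eta Q^2/4,\,1].
$$

The ratio is at most $2(2+S_k)/Q$, which is nondecreasing in $k$. This proves (13).

From (13) we get $\|r(k)\|\le4(2+S_k)+\frac32Q(1-\eta Q^2/4)^k$, and so

$$
2+S_{k+1}\le(1+4B\eta)(2+S_k)+\tfrac32B\eta Q(1-\eta Q^2/4)^k.
$$

The last terms sum to at most $6B/Q\le B$. Hence

$$
S_{k+1}\le3Be^{4B\eta(k+1)}\quad\text{whenever }S_k\le Q/8.\tag{14}
$$

*Step 3: the contradiction.* Choose $T>0$ with $8Be^{-\lambda_0T/4}/\lambda_0\le1/16$. Set $Q=48Be^{4B(T+1)}$, $\eta_*=1/(4Q^2)$ and $k_0=\lceil T/\eta\rceil$. By (14) and induction, $S_{k_0}\le Q/16$.

Suppose that (2) holds. Since $\|r(0)\|\le2Q$,

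$$
S_\infty-S_{k_0}\le2BQ\eta\sum_{k\ge k_0}(1-\eta\lambda_0/4)^k\le\frac{8BQ}{\lambda_0}e^{-\lambda_0T/4}\le\frac Q{16}.
$$

Thus (13) holds at every step, and so $|y^\top q|\le Q/2\le|v^\top q|$. Since $p$ is orthogonal to $y$ and $v$, we have $y^\top r=\alpha y^\top q-1$ and $v^\top r=\alpha v^\top q$. Therefore, at every step,

$$
1\le|y^\top r|+|\alpha y^\top q|\le|y^\top r|+|v^\top r|\le2\|r\|.
$$

This contradicts (2). So (2) fails on the whole event of Step 1.

Finally, fix $m$ and $\eta$. The iterates and $\lambda_0$ are continuous in the inputs and the initialization, so violating (2) at some step is an open condition. By Fatou's lemma, its probability is lower semicontinuous in the inputs. This proves the assertion about nearby inputs. ∎
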